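# EXACT STRONG CONVERSE EXPONENTS FOR SUBLINEAR GROUP TESTING WITH NOISY OR TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the best probability of identifying $K$ defectives among $N$ items decays when there are too few tests. Each test is a Boolean OR observed through a fixed, noisy, memoryless channel with finitely many outputs. Above capacity, for $K\to\infty$ and $K=o(N)$, the decay is exponential in the number of tests, with the Dueck–Körner exponent, whether or not the tests are adaptive. Below capacity, for $K=N^{\theta+o(1)}$ with $0<\theta<1$, we find an explicit $\gamma$ such that the best success probability is $\exp(-N^{\gamma+o(1)})$ whenever $\gamma>0$. Adaptivity strictly lowers $\gamma$. The converses hold for all test designs and are matched by constructions.

***Index Terms*— Noisy group testing, Strong converse exponent, Stretched exponential decay, Adaptivity, Correlation inequalities**

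## 1. INTRODUCTION

In group testing, a small set of defective items must be identified from tests on pools of items. A strong converse says that, with too few tests, the probability of success tends to zero. This paper asks how quickly it does so.

**Related Work:** Tan and Atia [1] used the blowing-up lemma to turn the weak converse of Atia and Saligrama [2] into a strong converse for i.i.d. designs. With $T$ tests, their theorem bounds the success probability by $O(T^{-1/2})$. For noiseless tests, Baldassini, Johnson and Aldridge [3] proved the bound $2^T/\binom NK$. Johnson [4] and Scarlett and Cevher [5] gave strong converses above capacity for noisy tests and arbitrary designs. In channel coding, the exact exponent above capacity is due to Dueck and Körner [6], and feedback does not change it [7].

Unlike channel coding, group testing can also fail below capacity. For noiseless non-adaptive tests, the cause is items that are hidden by other defectives, and the threshold is known for all designs [8–10]. With noise, Chen and Scarlett [11] found the thresholds of two random designs for the symmetric channel. Coja-Oghlan *et al.* [12] proved a strong converse for the constant column design on binary channels, and matched it with a spatially coupled design. These noisy converses apply only to the stated designs and do not identify a rate of decay. For adaptive tests, Scarlett [13, 14] gave bounds on the threshold that do not coincide in general. The regime $K=\Theta(N)$ is treated in [15].

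**Main Contributions:** We consider noise that acts on the OR of a pool, and we optimize over all designs and estimators. Our principal result, Theorem 4, concerns rates below capacity and $K=N^{\theta+o(1)}$. It gives the exact stretched exponent of the success probability, for adaptive and for non-adaptive testing. Theorem 3 gives the exact exponent above capacity when $K\to\infty$ and $K=o(N)$. To our knowledge, matching bounds on the decay were not known in either regime. The main difficulty is the non-adaptive converse, in which every exceptional event must have stretched exponentially small probability, however the pools overlap.

**Paper Outline:** Section 2 gives the model and two correlation inequalities. Section 3 states the results and Section 4 proves them. Section 5 treats approximate recovery and list decoding, and Section 6 concludes.

## 2. PROBLEM SETUP AND CORRELATION INEQUALITIES

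### 2.1. The Group Testing Problem

The defective set $\mathcal K$ is uniform over the $K$-subsets of $[N]$. Test $t\in[T]$ uses a pool $X_t\subset[N]$. Its input is $U_t=\mathbf 1\{X_t\cap\mathcal K\ne\emptyset\}$. Given $\mathcal K$, $X_t$ and the past, its output $Y_t$ has law $W_{U_t}$.

Throughout, $W=(W_0,W_1)$ is a fixed pair of distinct laws on a finite set $\mathcal Y$, and their supports intersect. This includes the symmetric, erasure and Z channels and the additive model of [2]. It excludes the dilution model.

A *strategy* chooses the pools and outputs an estimate $\hat{\mathcal K}$. It may be randomized. It is *adaptive* if $X_t$ may depend on $Y^{t-1}$, and *non-adaptive* otherwise.

Logarithms are natural, $\ell:=\log N$, and "w.h.p." means with probability tending to one. For a channel $V=(V_0,V_1)$ whose input is $0$ with probability $q$, let $I(q,V)$ be the mutual information. Put
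$$D(V\|W|q):=qD(V_0\|W_0)+(1-q)D(V_1\|W_1),$$
$$I(q):=I(q,W),\qquad C:=\max_q I(q),\qquad D_1:=D(W_1\|W_0)\in(0,\infty],$$
$$\lambda(y):=\log\frac{W_1(y)}{W_0(y)},\qquad \rho_s:=\sum_{y:\,W_0(y)W_1(y)>0}W_0(y)^{1-s}W_1(y)^s .$$
For numbers $x,u\in[0,1]$, $D(x\|u)$ is the binary divergence.

### 2.2. Definitions of Success Probability

Let $P_{\rm ad}(N,K,T)$ and $P_{\rm na}(N,K,T)$ be the largest values of $\Pr[\hat{\mathcal K}=\mathcal K]$ over adaptive and non-adaptive strategies. Both are attained by deterministic strategies. For $\bullet\in\{{\rm ad},{\rm na}\}$, put $\Lambda_\bullet:=-\log P_\bullet$. We consider sequences of problems with *rate*
$$R:=\lim \frac1T\log\binom NK\in(0,\infty).$$

In [1], the defective set is only known to have size at most $K$. We write $P_\bullet^{\max}$ and $P_\bullet^{\rm ave}$ for one minus the smallest maximum, respectively average, error probability over all such sets. As in [1], the probabilities include the randomness of the strategy.

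### 2.3. Two Correlation Inequalities

Call a family of functions of independent variables *read-$\kappa$* if each variable is an argument of at most $\kappa$ of them, where $\kappa\ge1$. Finner's inequality [16] states that $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^\kappa)^{1/\kappa}$ for a nonnegative read-$\kappa$ family. It yields the following tail bounds; see also [17].

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be read-$\kappa$, with sum $Z$ and $\mu=\mathbb EZ$.*

*(a) If $|Z_j|\le b$, then $\Pr[Z\ge\mu+\epsilon n]\le e^{-\epsilon^2n/(2\kappa b^2)}$.*

*(b) If $Z_j\in\{0,1\}$, then $\Pr[Z\le\mu/2]\le e^{-\mu/(8\kappa)}$.*

*Proof.* For (a), Finner's inequality and Hoeffding's lemma give $\mathbb Ee^{t(Z-\mu)}\le e^{n\kappa t^2b^2/2}$. For (b), Finner's inequality gives $\mathbb Ee^{-Z/\kappa}\le e^{-(1-1/e)\mu/\kappa}$. Apply Markov's inequality. □

Harris's inequality [18] states that two decreasing functions of independent bits have nonnegative covariance. The next lemma follows from the resulting convex order comparison, which is due to Denuit, Dhaene and Ribas [19].

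**Lemma 2.** *Let $Z_1,\dots,Z_n$ be $\{0,1\}$-valued decreasing functions of independent bits. Let $Z_1^*,\dots,Z_n^*$ be independent with the same marginals. For every integer $m\ge0$,*
$$\Pr\Big[\sum Z_j\le m\Big]\ge\frac1{m+1}\Pr\Big[\sum Z_j^*\le m\Big].$$

*Proof.* Take the starred variables independent of the bits. Let $f(z)=\max\{m+1-z,0\}$ and $A=\sum_{t<j}Z_t^*+\sum_{t>j}Z_t$. Then
$$\mathbb Ef(A+Z_j)-\mathbb Ef(A+Z_j^*)={\rm Cov}\big(Z_j,\,f(A+1)-f(A)\big).$$
Since $f$ is convex, this is nonnegative by Harris's inequality, applied conditionally on the starred variables. Summing over $j$ gives $\mathbb Ef(\sum Z_j)\ge\mathbb Ef(\sum Z_j^*)$. Finally, $\mathbf 1\{z\le m\}\le f(z)\le(m+1)\mathbf 1\{z\le m\}$ for integers $z\ge0$. □

## 3. MAIN RESULTS

The Dueck–Körner exponent is
$$E(R):=\min_{q,V}\Big\{D(V\|W|q)+\max\{R-I(q,V),0\}\Big\}.$$
It is 1-Lipschitz, and it is positive exactly when $R>C$.

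**Theorem 3** (Exponent Above Capacity)**.** *Let $K\to\infty$ and $K=o(N)$, and let the rate be $R$. Then*
$$\lim\frac{\Lambda_{\rm ad}}T=\lim\frac{\Lambda_{\rm na}}T=E(R).$$

For $0<R<C$, the set $\mathcal Q_R:=\{q:I(q)\ge R\}$ is a closed interval in $(0,1)$. Define
$$\Gamma_{\rm ad}(R):=\max_{q\in\mathcal Q_R}\frac{(1-q)D_1}{R},\qquad
\Gamma_{\rm na}(R):=\max_{q\in\mathcal Q_R}\max_{0\le s\le1}\Big\{s+\frac{\log q\,\log(1-q+q\rho_s)}R\Big\}.$$

**Theorem 4** (Stretched Exponent Below Capacity)**.** *Let $K=N^{\theta+o(1)}$ with $0<\theta<1$, and let the rate be $R\in(0,C)$. For $\bullet\in\{{\rm ad},{\rm na}\}$, put $\gamma_\bullet:=1-(1-\theta)\Gamma_\bullet(R)$. Then*
$$\lim\frac{\log(1+\Lambda_\bullet)}{\log N}=\max\{\gamma_\bullet,0\}.\tag{1}$$
*In particular, $P_\bullet=\exp(-N^{\gamma_\bullet+o(1)})$ if $\gamma_\bullet>0$. If $\gamma_\bullet<0$, then $P_\bullet\to1$.*

**Corollary 5** (Maximum and Average Error Probability)**.** *Under their respective assumptions, Theorem 3 and (1) remain true with $P_\bullet$ replaced by $P_\bullet^{\max}$ or $P_\bullet^{\rm ave}$.*

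For comparison, here is the main result of [1], in its notation.

**Theorem TA** (Th. 2 in [1])**.** *If the testing matrix has i.i.d. entries and the maximum error probability is at most $\varepsilon$, then*
$$T\ge\max_{\mathcal L\subset\mathcal K}\frac{\big(1-T^{-1/4}(1-\varepsilon)^{-1/2}\big)\log\binom{N-|\mathcal L|}{K-|\mathcal L|}}{I(\mathbf X_{\mathcal K\setminus\mathcal L};\mathbf X_{\mathcal L},Y)+O(T^{-1/4}\log T)}.$$

**Remark:** Theorem TA is vacuous once $1-\varepsilon\le T^{-1/2}$. Theorems 3 and 4 replace this polynomial bound by the true order of decay of the optimum over all designs. Theorem TA is broader in other respects: it is non-asymptotic and allows noise such as dilution.

**Remark:** We have
$$1\le\Gamma_{\rm na}<\Gamma_{\rm ad},\qquad\text{and hence}\qquad\gamma_{\rm ad}<\gamma_{\rm na}\le\theta.\tag{2}$$
Taking $s=1$ gives the first inequality. The second is trivial if $D_1=\infty$. Otherwise, Jensen's inequality gives $-\log(1-q+q\rho_s)\le q(1-s)D_1$. The expression maximized in $\Gamma_{\rm na}$ is therefore at most $\max\{1,q\log(1/q)D_1/R\}$. This is less than $(1-q)D_1/R$, because $q\log(1/q)<1-q$ and $R\le I(q)<(1-q)D_1$.

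For example, take the symmetric channel with crossover probability $0.11$ and $\theta=3/4$. Above capacity, both values of $\Lambda_\bullet$ are $N^{0.75+o(1)}$. As $R\uparrow C$, the exponents $\gamma_{\rm na}$ and $\gamma_{\rm ad}$ tend to about $0.73$ and $0.41$.

## 4. PROOF OF MAIN RESULTS

In the setting of Theorem 4 we put $c:=(1-\theta)/R$, so that $T=(c+o(1))K\ell$. For a deterministic strategy and a set $S$ of any size, $W(y^T|S)$ is the law of the outputs when $S$ is the defective set. We realize the noise of test $t$ as an independent pair with law $W_0\times W_1$, of which $U_t$ selects one coordinate.

### 4.1. Converses for Adaptive Strategies

We condition on success, a device used systematically in [20]. Part (a) below is the classical bound of [6, 7]. Part (b) compares $\mathcal K$ with its subsets of size $K-n$. A comparison of sizes $K$ and $K-1$ appears in [13].

**Lemma 6.** *Let a deterministic adaptive strategy succeed with probability $e^{-\Lambda}$, and let $Q$ be the law of $(\mathcal K,Y^T)$ given success. Let $(q,V)$ describe the $Q$-law of $(U_J,Y_J)$, with $J$ uniform on $[T]$.*

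*(a) We have $\Lambda\ge TD(V\|W|q)+\max\{\log\binom NK-TI(q,V),0\}$.*

*(b) Suppose $D_1<\infty$, and let $b=\max_{y:W_1(y)>0}|\lambda(y)|$. For $1\le n\le K<N$,*
$$\Lambda\ge n\log\frac{N-K}n-\frac{nT}K\Big((1-q)D_1+b\sqrt{2\Lambda/T}+\frac{bn}K\Big).$$

*Proof.* (a) The divergence of $Q$ from the unconditioned law is $\Lambda$. Put $\delta_t=\mathbb E_QD(Q_{Y_t|\mathcal K,Y^{t-1}}\|W_{U_t})$. By the chain rule and convexity,
$$\Lambda\ge\sum_t\delta_t\ge TD(V\|W|q).\tag{3}$$
Under $Q$ the outputs determine $\mathcal K$, so almost surely
$$Q(Y^T)=e^\Lambda\, W(Y^T|\mathcal K)\Big/\binom NK.\tag{4}$$
Take expected logarithms in (4). We have $H_Q(Y^T)\le TH_Q(Y_J)$ and
$$-\mathbb E_Q\log W(Y^T|\mathcal K)=TH_Q(Y_J|U_J)+TD(V\|W|q).$$
Thus $\Lambda\ge\log\binom NK-TI(q,V)+TD(V\|W|q)$. With (3), this proves (a).

(b) Let $\mathcal R$ be a uniform $n$-subset of $\mathcal K$. On its support, the pair $(\mathcal K\setminus\mathcal R,Y^T)$ has mass $Q(y^T)/\binom Kn$. Its divergence from the law $W(y^T|S)/\binom N{K-n}$ on pairs with $|S|=K-n$ is nonnegative. Use (4) and the identity $\binom NK\binom Kn=\binom N{K-n}\binom{N-K+n}n$ to rewrite this as
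$$\Lambda\ge\log\binom{N-K+n}n-\sum_t\mathbb E_Q\big[\mathbf 1\{\emptyset\ne X_t\cap\mathcal K\subset\mathcal R\}\lambda(Y_t)\big].\tag{5}$$
The first term is at least $n\log\frac{N-K}{n}$.

Let $k_t=|X_t\cap\mathcal K|$. Given $(\mathcal K,Y^T)$, the indicator in (5) has mean $n/K$ if $k_t=1$, and at most $(n/K)^2$ if $k_t\ge2$. Since $k_t$ is a function of $(\mathcal K,Y^{t-1})$, Pinsker's inequality gives
$$\mathbb E_Q[\mathbf 1\{k_t=1\}\lambda(Y_t)]\le Q(U_t=1)D_1+b\sqrt{2\delta_t}.$$
Sum over $t$, using (3) and the Cauchy–Schwarz inequality. □

Part (a) gives the converse of Theorem 3, in the non-asymptotic form
$$\Lambda_{\rm na}\ge\Lambda_{\rm ad}\ge T\,E\Big(\frac1T\log\binom NK\Big).\tag{6}$$

*Proof of the adaptive converse in Theorem 4.* Suppose that $\Lambda_{\rm ad}\le N^\beta$ along a subsequence, where $0<\beta<\gamma_{\rm ad}$. Then $D_1<\infty$, and $\Lambda_{\rm ad}=o(T)$ by (2). Lemma 6(a) gives $D(V\|W|q)\to0$ and $I(q,V)\ge R-o(1)$. By Pinsker's inequality and continuity, every limit point of $q$ lies in $\mathcal Q_R$. Hence $c(1-q)D_1\le1-\gamma_{\rm ad}+o(1)$.

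Lemma 6(b) with $n=\lceil N^\beta\rceil=o(K)$ now gives $\Lambda_{\rm ad}\ge n\ell(\gamma_{\rm ad}-\beta-o(1))>N^\beta$, a contradiction. □

### 4.2. Converse for Non-Adaptive Strategies

The following lemma will show that mixing pools of different sizes does not help. For $r\ge0$ and $0<u<1$, let $x_r(u)$ be the solution $x\in(0,u]$ of
$$D(x\|u)=rx.\tag{7}$$
It is unique, because $D(x\|u)/x$ decreases strictly from $\infty$ to $0$ on $(0,u]$. Put $x_r(0)=0$ and $x_r(1)=1$.

**Lemma 7.** *The function $G_r(u):=x_r(u)\log(1/u)$, with $G_r(0)=0$, is continuous and concave on $[0,1]$.*

*Proof.* Continuity at the endpoints follows from $0\le G_r(u)\le u\log(1/u)=G_0(u)$. The case $r=0$ is clear. For $r>0$, write $x=x_r(u)$ and
$$d=\log\frac1u,\qquad\tau=\log\frac{1-x}{1-u}>0,\qquad\eta=\frac{e^\tau-1}\tau\in(1,e^\tau).$$
Let a dot denote $u\,\partial/\partial u$. We have $u\,\partial_uD(x\|u)=e^\tau-1$, and (7) gives $r-\partial_xD(x\|u)=\tau/x>0$. So $x$ is smooth and $\dot x=\eta x$. It follows that
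$$u^2G_r''(u)=x\big[d(\eta^2-\eta+\dot\eta)-2\eta+1\big].$$
Since $\eta\ge1$,
$$\dot\tau=\frac u{1-u}-\frac{\eta x}{1-x}\le\frac{u-x}{(1-u)(1-x)}=\frac{e^\tau-1}{1-x}.$$
Also $\partial\eta/\partial\tau=(e^\tau-\eta)/\tau>0$, so $\dot\eta\le\eta(e^\tau-\eta)/(1-x)$. Therefore
$$\eta^2-\eta+\dot\eta\le\eta\,\frac{e^\tau-1}{1-x}\le\frac{\eta u}{1-u}\le\frac\eta d,$$
and $u^2G_r''(u)\le x(1-\eta)\le0$. □

*Proof of the non-adaptive converse in Theorem 4.* Suppose that deterministic designs succeed with probability at least $\exp(-N^\beta)$ along a subsequence, where $0<\beta<\gamma_{\rm na}\le\theta$. As in the noiseless converses [8–10], we regularize the design and then look for hidden defectives. Here they are only partly hidden. We also cannot discard large pools by a union bound, since the resulting error would be too large.

**Step 1: Reduction to a regular design.** Let each item be defective independently with probability $p=K/N$. Then $\Pr[|\mathcal K|=K]\ge1/(N+1)$, so the success probability drops by a factor of at most $N+1$. Write $\mathcal K=\mathcal K_0\cup\mathcal K'$, a union of independent Bernoulli sets with densities $p/\ell$ and $p'=(1-o(1))p$.

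Start with $\mathcal V=\emptyset$ and scan the tests. Add $X_t$ to $\mathcal V$ whenever $X_t\cap\mathcal K_0=\emptyset$ and $|X_t\setminus\mathcal V|>\ell^4/p$. The final $\mathcal V$ avoids $\mathcal K_0$ and is a union of at most $K/\ell^4$ pools. Hence
$$\Pr[|\mathcal V|>N/\ell]\le(T+1)^{K/\ell^4}e^{-K/\ell^2}=e^{-\Omega(K/\ell^2)}.$$
By the Chernoff bound, the same estimate holds for $\Pr[|\mathcal K_0|>N/\ell]$.

Every pool that avoids $\mathcal K_0$ has at most $\ell^4/p$ items outside $\mathcal V$. Since $T\ell^4/p=O(N\ell^5)$, only $O(N/\ell)$ items outside $\mathcal V$ lie in more than $\ell^6$ such pools. Remove these items, together with $\mathcal V$ and $\mathcal K_0$. The set of remaining items depends only on $\mathcal K_0$.

Reveal to the estimator the set $\mathcal K_0$ and the status of all removed items. Call a test *dead* if it contains a revealed defective, and *live* otherwise. Because $\beta<\theta$, some value of the revealed data leaves a problem with these properties:

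- There are $(1-o(1))N$ items, independently defective with probability $p'$.
- Dead tests always have input $1$.
- Live pools have at most $\ell^4/p$ items, and each item lies in at most $\ell^6$ of them.
- Some deterministic estimator $g$ succeeds with probability $P\ge\exp(-2N^\beta)$.

From now on, $\mathcal K$ and $X_t$ refer to this reduced problem. Let $q_t=\Pr[U_t=0]$. Pass to a subsequence on which $T^{-1}\sum_tq_t\to q$.

**Step 2: The limit $q$ lies in $\mathcal Q_R$.** Suppose that $I(q)<R$. Then there are $\epsilon>0$ and a strictly positive law $\nu$ on $\mathcal Y$ with
$$qD(W_0\|\nu)+(1-q)D(W_1\|\nu)<(1-3\epsilon)R.$$
The variables $\log(W_{U_t}(Y_t)/\nu(Y_t))$ are bounded and read-$\ell^6$. By Lemma 1(a) and the Chernoff bound, outside an event of probability $e^{-\Omega(K/\ell^5)}$ we have
$$W(Y^T|\mathcal K)\le e^{(1-2\epsilon)RT}\nu^T(Y^T)\quad\text{and}\quad|\mathcal K|\ge(1-\epsilon)K.$$
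A set $S$ has prior probability at most $(p')^{|S|}$, and $K\log(1/p')=(R+o(1))T$. Summing over the pairs $(g(y^T),y^T)$ gives
$$P\le e^{-\Omega(K/\ell^5)}+e^{-(\epsilon R-o(1))T}.$$
This contradicts $\beta<\theta$.

**Step 3: Choice of parameters.** Put $d=\log(1/q)$ and
$$\phi(s):=1-(1-\theta)s+cd\log(1-q+q\rho_s).\tag{8}$$
Let $s$ minimize $\phi$ on $[0,1]$. By Step 2, $\phi(s)\ge\gamma_{\rm na}$. Define the law $v=W_0^{1-s}W_1^s/\rho_s$ on the common support of $W_0$ and $W_1$, and put
$$x=\frac{q\rho_s}{1-q+q\rho_s}\in(0,q],\qquad r=\frac{D(x\|q)}x,\qquad a=cdx=cG_r(q),$$
$$A_1=\theta-a\big(r+D(v\|W_1)\big),\qquad A_0=1-a\big(r+D(v\|W_0)\big).$$
Direct calculation gives
$$sD(v\|W_1)+(1-s)D(v\|W_0)=-\log\rho_s,\qquad D(x\|q)-x\log\rho_s=-\log(1-q+q\rho_s).$$
Hence $sA_1+(1-s)A_0=\phi(s)$. Moreover, $A_1-A_0=\theta-1+a\,\mathbb E_v\lambda=\phi'(s)$. At a minimizer, $s\phi'(s)\le0\le(1-s)\phi'(s)$. Therefore
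$$\min\{A_0,A_1\}\ge\phi(s)\ge\gamma_{\rm na}.\tag{9}$$

**Step 4: Many items are partly hidden.** Write $\mathcal K=\mathcal K_1\cup\mathcal K_2$, a union of independent Bernoulli sets with densities $p_1=(1-O(1/\ell))p'$ and $p_2=p'/\ell$. Let $M_i$ count the live pools that contain $i$ and avoid $\mathcal K_1\setminus\{i\}$.

For a nonempty live pool, put $u_t=(1-p_1)^{|X_t|-1}$. For the other tests, put $u_t=q_t$. In the first case $u_t=q_t^{1-O(1/\ell)}/(1-p_1)$, so $u_t-q_t\to0$ uniformly in $t$.

Let $m_i$ be the sum of $x_r(u_t)$ over the live pools containing $i$. For live pools, $|X_t|\le1+p_1^{-1}\log(1/u_t)$. Lemma 7 therefore gives
$$\sum_im_i\le T+p_1^{-1}\sum_tG_r(u_t)\le T+p_1^{-1}T\big(G_r(q)+o(1)\big)=(a+o(1))N\ell.$$
Fix a small $\epsilon>0$ and put $m=\lfloor(a+2\epsilon)\ell\rfloor$. By Markov's inequality, $\Omega(N)$ items satisfy $m_i\le(a+\epsilon)\ell$.

For such an item, let $M_i^*$ be a sum of independent Bernoulli$(u_t)$ variables, one for each of its live pools. Changing their parameters to $x_r(u_t)$ costs divergence at most $rm_i$. Under the new parameters, the mean and variance of the sum are at most $m_i$, so the sum is at most $m$ with probability $1-O(1/\ell)$. By data processing,
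$$(1-O(1/\ell))\log\frac1{\Pr[M_i^*\le m]}\le rm_i+\log2.$$
Lemma 2 now gives $\Pr[M_i\le m]\ge N^{-r(a+\epsilon)-o(1)}$, uniformly over these items.

Let $\mathcal B=\{i:M_i\le m\}$ and $\mu=\mathbb E|\mathcal B|$. The indicators defining $\mathcal B$ are read-$\kappa$ functions of $\mathcal K_1$, with $\kappa=\ell^{10}/p$. Put
$$n:=\lfloor\mu/(4\kappa)\rfloor\ge N^{\theta-r(a+\epsilon)-o(1)}.\tag{10}$$
The exponent is positive for small $\epsilon$, by (9). By Lemma 1(b), $|\mathcal B|\ge2n\kappa$ with probability at least $1-e^{-n/2}$.

**Step 5: Many of them are defective and share no test.** Condition on $\mathcal K_1$ with $|\mathcal B|\ge2n\kappa$, and scan $\mathcal B$. Skip an item if it shares a live pool with an accepted item. Otherwise examine it, and accept it if it lies in $\mathcal K_2$.

Each accepted item causes at most $\kappa$ skips. So if fewer than $n$ items are accepted, then at least $n\kappa$ are examined. Each examination is a fresh Bernoulli$(p_2)$ trial, and $\kappa p_2\ge2$. The first $\lceil n\kappa\rceil$ trials give fewer than $n$ successes with probability at most $e^{-n/4}$.

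Thus, with probability at least $1-2e^{-n/4}$, the set $\mathcal K$ contains an $n$-set $\mathcal A$ with two properties. No two members share a live pool, and each member is the only defective in at most $m$ live pools.

**Step 6: The true set has small posterior probability.** Fix such a $\mathcal K$ and $\mathcal A$. For $i\in\mathcal A$, put
$$w_i=\frac{1-p'}{p'}\prod_t\frac{W_0(Y_t)}{W_1(Y_t)},$$
where the product is over the live pools in which $i$ is the only defective. Deleting a subset $\mathcal R\subset\mathcal A$ from $\mathcal K$ multiplies its posterior probability by $\prod_{i\in\mathcal R}w_i$. Summing over $\mathcal R$, the posterior $\pi$ satisfies
$$\pi(\mathcal K|Y^T)\le\prod_{i\in\mathcal A}(1+w_i)^{-1}.$$
Given $\mathcal K$, the $w_i$ are independent. If the product defining $w_i$ has $k$ factors, then
$$\mathbb E\min\{1,w_i\}=h(k):=\sum_{y\in\mathcal Y^k}\min\Big\{W_1^k(y),\frac{1-p'}{p'}W_0^k(y)\Big\}.$$
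Summing out one coordinate shows that $h$ is nonincreasing. Hence $\mathbb E(1+w_i)^{-1}\le1-h(m)/2$.

Restrict the sum for $h(m)$ to one type class, whose type is within $O(1/m)$ of $v$ and has the same support. This gives
$$h(m)\ge N^{-o(1)}\min\big\{e^{-mD(v\|W_1)},\,N^{1-\theta}e^{-mD(v\|W_0)}\big\}.$$
By (9) and (10), $nh(m)\ge N^{\gamma_{\rm na}-O(\epsilon)-o(1)}$. Finally, by the Cauchy–Schwarz inequality,
$$P^2=\big(\mathbb E\,\pi(g(Y^T)|Y^T)\big)^2\le\mathbb E\sum_S\pi(S|Y^T)^2=\mathbb E\,\pi(\mathcal K|Y^T)\le2e^{-n/4}+e^{-nh(m)/2}.$$
For small $\epsilon$, this contradicts $P\ge\exp(-2N^\beta)$. □

### 4.3. Achievability in Theorem 3

A *block design* has $\Delta$ blocks of $B$ tests. In each block, each item joins one uniformly chosen test, and all choices are independent. The *$q$-design* has $B=\lceil K/d\rceil$ and $\Delta=\lfloor T/B\rfloor$, where $d=\log(1/q)$.

Approximate recovery up to capacity is known for other designs [12, 21]. We need it for this design, and we follow the thresholding method of [21].

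**Lemma 8.** *Let $W$ be strictly positive, $K\to\infty$, $K=o(N)$ and $0<R<I(q)$. For every fixed $\delta>0$, the maximum likelihood (ML) estimate on the $q$-design satisfies $|\hat{\mathcal K}\setminus\mathcal K|<\delta K$ w.h.p.*

*Proof.* We first show that
$$q^{1-\alpha}I(q^\alpha)\ge\alpha I(q)\qquad(0\le\alpha\le1).\tag{11}$$
Let $Y$ be the output for the OR of $k$ independent bits $\xi_1,\dots,\xi_k$, each zero with probability $q^{1/k}$. By independence and symmetry, the terms $I(\xi_i;Y|\xi_1,\dots,\xi_{i-1})$ are nondecreasing in $i$. They sum to $I(q)$, and the last $\alpha k$ of them sum to the left side of (11). This proves (11) for rational $\alpha$, and continuity gives the rest.

Fix $\mathcal K$ and $\mathcal L\subset\mathcal K$ with $j:=K-|\mathcal L|=\alpha K\ge\delta K$. Let $W_{\mathcal L}$ be the product law that equals $W_1$ on the tests meeting $\mathcal L$, and $e^{-j/B}W_0+(1-e^{-j/B})W_1$ on the others. Write $Y$ for the vector of outputs and put
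$$Z=\log\frac{W(Y|\mathcal K)}{W_{\mathcal L}(Y)},\qquad z=\frac{\alpha T(R+I(q))}2.$$
Uniformly in $\mathcal L$, we have $\mathbb EZ=T(q^{1-\alpha}I(q^\alpha)+o(1))$. The variable $Z$ depends on $O(T)$ independent placements and noise variables, each of which changes it by $O(1)$. By (11) and McDiarmid's inequality, $\Pr[Z<z]\le e^{-\Omega(T)}$. Since $K=o(T)$, w.h.p. $Z\ge z$ for all choices of $\mathcal L$ at once.

Now let $\mathcal A$ be a set of $j$ non-defective items. Suppose that its $j$ placements in each block were replaced by a Poisson$(j)$ number of placements. Tests would then be hit independently, and the average of $W(Y|\mathcal L\cup\mathcal A)$ over these placements would be exactly $W_{\mathcal L}(Y)$. A Poisson$(j)$ variable equals $j$ with probability at least $1/(e\sqrt j)$. By Markov's inequality,
$$\Pr\big[W(Y|\mathcal L\cup\mathcal A)\ge e^zW_{\mathcal L}(Y)\big]\le(e\sqrt K)^\Delta e^{-z}=e^{-z+o(T)}.$$
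There are at most $\binom Nj\le e^{\alpha RT+o(T)}$ sets $\mathcal A$. The union bound over $\mathcal L$ and $\mathcal A$ is thus $\exp(-\delta T(I(q)-R)/2+o(T))\to0$. So w.h.p. every such $\mathcal L\cup\mathcal A$ is less likely than $\mathcal K$. □

A strategy can replace each output by a uniform symbol with a small fixed probability. This *smoothing* makes a channel strictly positive and changes its mutual information arbitrarily little.

*Proof of Theorem 3.* By (6), it suffices to bound $\Lambda_{\rm na}$ from above. Let $(q,V)$ attain $E(R)$. If $I(q,V)=0$, then $E(R)\ge R$ and a blind guess suffices. Otherwise $0<q<1$ and $V_u\ll W_u$ for $u=0,1$.

Fix $0<R'<\min\{R,I(q,V)\}$ and $\delta\in(0,1)$. Put $N'=\lceil Ke^{R'T/K}\rceil$. The event $\mathcal K\subset[N']$ has probability $e^{-(R-R'+o(1))T}$. Condition on it, and use the $q$-design on $[N']$, which has rate $R'$.

Suppose first that the channel is $V$. By smoothing and Lemma 8, some estimate has fewer than $\delta K$ wrong items w.h.p. By McDiarmid's inequality, also w.h.p.
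$$\sum_t\log\frac{V_{U_t}(Y_t)}{W_{U_t}(Y_t)}\le T\big(D(V\|W|q)+\delta\big).$$
Under $W$, the same estimate therefore has fewer than $\delta K$ wrong items with probability at least $(1-o(1))e^{-T(D(V\|W|q)+\delta)}$.

At most $2^K\binom N{\lfloor\delta K\rfloor}=e^{(\delta R+o(1))T}$ sets of size $K$ are this close to the estimate. Output one of them uniformly at random. Then
$$\limsup\Lambda_{\rm na}/T\le D(V\|W|q)+R-R'+\delta(1+R).$$
Let $\delta\downarrow0$ and $R'\uparrow\min\{R,I(q,V)\}$. □

### 4.4. Achievability in Theorem 4

**Proposition 9.** *In the setting of Theorem 4, for every real $\beta>\gamma_\bullet$ there is a strategy of type $\bullet$ with $|\hat{\mathcal K}\triangle\mathcal K|\le N^\beta$ w.h.p.*

This completes the proof of Theorem 4. For $\beta>0$, guess uniformly among the at most $(N+1)^{N^\beta}$ sets within distance $N^\beta$ of $\hat{\mathcal K}$. This gives $\Lambda_\bullet=O(N^\beta\ell)$. For $\beta<0$, the estimate is exact w.h.p.

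By concavity, $I(q)>R$ in the interior of $\mathcal Q_R$. So we can fix $q$ with $I(q)>R$ such that:

- in the non-adaptive case, $\phi(s)<\beta$ for some $s\in(0,1)$, with $\phi$ as in (8);
- in the adaptive case, $1-c(1-q)D_1<\beta$.

These strict inequalities survive a small smoothing, since $I(q)$ and $\rho_s$ are continuous in $W$ and $D_1$ is lower semicontinuous. We therefore assume that $W$ is strictly positive, and put $b=\max|\lambda|$.

*Proof of Proposition 9, non-adaptive case.* Use the $q$-design, so that $\Delta=(cd+o(1))\ell$, and the ML estimate. As in [12], we combine single-item scores with an expansion property. Fix $\epsilon>0$ with $\phi(s)+2\epsilon<\beta$.

Let $L_i$ be the sum of $\lambda(Y_t)$ over the pools that contain $i$ and avoid $\mathcal K\setminus\{i\}$. Call $i$ *bad* if either $i\in\mathcal K$ and $L_i<(1-\theta+\epsilon)\ell$, or $i\notin\mathcal K$ and $L_i>(1-\theta-\epsilon)\ell$.

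Given $\mathcal K$, the blocks are independent. So $\mathbb Ee^{-(1-s)L_i}$ for $i\in\mathcal K$ and $\mathbb Ee^{sL_i}$ for $i\notin\mathcal K$ both equal $(1-q+q\rho_s+o(1))^\Delta$. By Markov's inequality, the expected number of bad items is at most $N^{\phi(s)+\epsilon+o(1)}$. Hence w.h.p. there are at most $n:=N^{\phi(s)+2\epsilon}$ of them.

Fix $\eta\in(0,1)$ with $6b\eta cd<\epsilon$. Expose the placements of a set of $k\le2\delta K$ items one at a time. Each falls in an already occupied test with conditional probability at most $2\delta d$. So $\eta k\Delta$ or more such repeats occur with probability at most $2^{k\Delta}(2\delta d)^{\eta k\Delta}$. For a small fixed $\delta$, this is at most $N^{-2k}$. Thus w.h.p. no nonempty set of size $k\le2\delta K$ has that many repeats.

Write $\hat{\mathcal K}=(\mathcal K\setminus\mathcal R)\cup\mathcal A$, where $\mathcal R\subset\mathcal K$, $\mathcal A\cap\mathcal K=\emptyset$ and $|\mathcal R|=|\mathcal A|=j$. By Lemma 8, w.h.p. $j<\delta K$. Compare
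$$\log\frac{W(Y|\hat{\mathcal K})}{W(Y|\mathcal K)}\qquad\text{with}\qquad\sum_{i\in\mathcal A}L_i-\sum_{i\in\mathcal R}L_i.$$
A test with at most one member of $\mathcal R\cup\mathcal A$ contributes equally to both. A test with $k\ge2$ members contributes a difference of at most $(k+1)b\le3(k-1)b$. The total difference is therefore at most $6b\eta j\Delta\le\epsilon j\ell$.

The first expression is nonnegative. Since $|L_i|\le b\Delta$, the second is at most $-2\epsilon j\ell+O(n\ell)$. Hence $j=O(n)=o(N^\beta)$. □

*Proof of Proposition 9, adaptive case.* We follow the plan of Scarlett [14]: form groups, use a code within each group, and clean up. Here the coding tests also serve to verify the items found, and wrong items in occupied groups are located by finding the defectives they displaced.

We use the following *screening* routine, a form of the noisy COMP algorithm [22]. Suppose at most $k$ items are defective, and use a block design with $2k$ tests per block. Fix $y$ with $\xi:=W_1(y)-W_0(y)>0$. In each block, the test containing item $i$ outputs $y$ with probability $W_1(y)$ if $i$ is defective, and at most $W_1(y)-\xi/2$ otherwise. Threshold the frequency of $y$. By Hoeffding's inequality, $O(k\log(1/\eta))$ tests then misclassify each item with probability at most $\eta$, for any $\eta\le1/2$.

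Choose $c'<c$ with $c'I(q)>1-\theta$ and $1-c'(1-q)D_1<\beta$. Let $\delta>0$ be small.

1. Split $[N]$ into $\lceil K\ell\rceil$ groups of nearly equal size. Screen the groups as if they were items, with $k=K$ and $\eta=\ell^{-2}$. Retain those declared defective.
2. In each retained group run $m=\lfloor c'\ell\rfloor$ tests, including each item in each test independently with probability $1-q$. An item is a *candidate* if the joint type of its inclusion vector and the outputs is within $\delta$ of the law $(qW_0,(1-q)W_1)$. Let $\mathcal L$ be the set of items that are the only candidate in their group.
3. Screen $[N]\setminus\mathcal L$, with $k=\lceil\delta K\rceil$ and $\eta=N^{-2}$.
4. With the same parameters, screen the members of $\mathcal L$ that share a group with an item found in stage 3. Delete from $\mathcal L$ those declared non-defective.

Output what remains of $\mathcal L$, together with the items found in stage 3.

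Stage 1 uses $O(K\log\ell)$ tests and misclassifies $O(K/\ell)$ groups on average. So w.h.p. the four stages use at most $(c'+O(\delta))K\ell\le T$ tests. The strategy gives up if it would exceed $T$.

In stage 2, the inclusion vector of a non-defective item is independent of the outputs. By the method of types, the item is a candidate with probability at most $e^{-m(I(q)-\delta')}$, where $\delta'\to0$ as $\delta\to0$. If its group has no defective, the outputs are i.i.d. with law $W_0$, and the probability is at most $e^{-m((1-q)D_1-\delta')}$.

A group has at most $N/K$ items, and $c'I(q)>1-\theta$. So for small $\delta$, a given group has a non-defective candidate with probability $o(1)$. A given defective is w.h.p. the only defective in its group, retained, and a candidate. Hence $\mathbb E|\mathcal K\setminus\mathcal L|=o(K)$, and w.h.p. stages 3 and 4 make no mistake.

On that event the output contains $\mathcal K$. Suppose that a non-defective member of $\mathcal L$ shares its group with a defective. That defective is outside $\mathcal L$ and is found in stage 3, so the member is deleted in stage 4. The only remaining errors are candidates from groups without defectives. Their expected number is at most $Ne^{-m((1-q)D_1-\delta')}=o(N^\beta)$ for small $\delta$. Markov's inequality completes the proof. □

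### 4.5. Proof of Corollary 5

We have
$$\frac{P_\bullet(N+K,K,T)}{K+1}\le P_\bullet^{\max}\le P_\bullet^{\rm ave}\le\sum_{k=0}^K\frac{\binom Nk}{\binom NK}P_\bullet(N,k,T).\tag{12}$$
Only the first inequality needs an argument. Guess $k=|\mathcal K|$ uniformly, add $K$ virtual items, and declare $K-k$ of them defective. Permute all items at random and run an optimal strategy for $(N+K,K,T)$. When a pool contains a virtual defective, replace its output by a fresh sample from $W_1$. If the guess is right, this simulates the $(N+K,K,T)$ problem exactly.

The left side of (12) has the required asymptotics by Theorems 3 and 4. In the setting of Theorem 3, each term on the right is at most $e^{-T(E(R)-o(1))}$, by (6) and because $E$ is 1-Lipschitz.

In the setting of Theorem 4, an upper bound is needed only when $\gamma_\bullet>0$. Terms with $k<K-K/\ell$ are at most $2^{-K/\ell}$. The others are at most $\exp(-N^{\gamma_\bullet-o(1)})$, by Theorem 4 applied to the maximizing sequence $k$. Since $\gamma_\bullet\le\theta$, the claim follows. □

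## 5. GENERALIZATIONS

The exponent $\gamma_\bullet$ also governs two weaker goals. In this section we assume the setting of Theorem 4, with $\gamma_\bullet>0$.

### 5.1. Approximate Recovery

For $\beta>\gamma_\bullet$, Proposition 9 gives a strategy that misclassifies at most $N^\beta$ items w.h.p. For $0<\beta<\gamma_\bullet$, every strategy of type $\bullet$ satisfies
$$\Pr\big[|\hat{\mathcal K}\triangle\mathcal K|\le N^\beta\big]\le(N+1)^{N^\beta}P_\bullet=\exp(-N^{\gamma_\bullet+o(1)}),$$
because the errors could be guessed. So the smallest attainable number of misclassified items is $N^{\gamma_\bullet+o(1)}$.

### 5.2. List Decoding

A list of $L$ candidate sets contains $\mathcal K$ with probability at most $LP_\bullet$. Conversely, the sets near the estimate of Proposition 9 form a list that contains $\mathcal K$ w.h.p. So the shortest list that succeeds w.h.p. has size $\exp(N^{\gamma_\bullet+o(1)})$.

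## 6. CONCLUSION

For noisy OR tests and $K=N^{\theta+o(1)}$, failure takes two forms. Above capacity the success probability decays exponentially, and adaptivity does not change the exponent. Below capacity, when $\gamma_\bullet>0$, it decays as a stretched exponential, and adaptivity lowers the exponent. We have not determined the finer behavior at $R=C$ or at $\gamma_\bullet=0$. The dilution model is also left open, because our proofs use the fact that one defective in a pool hides all the others.
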